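# Almost Tight Bounds for Black-Box Maximization of Gaussian Pseudo-Boolean Functions with Arbitrary Linkage

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a function on $\{0,1\}^n$ that is a weighted sum of $m$ subfunctions, each a table of independent Gaussian values indexed by some of the input bits. The Gaussian NK landscapes are the best known examples. We ask how large an expected value can be reached with $q$ function evaluations and unlimited computation. The subfunctions may read arbitrary sets of bits. For every $q$ above a fixed polynomial in $n$ and $m$, we determine the answer in terms of an explicit combinatorial parameter $\Psi$. An algorithm that knows the sets and the weights reaches $\Omega(\Psi)$, and no algorithm exceeds $\mathcal O(\Psi\log^{5/2}(2\rho))$. Here $\rho\le\sqrt n$ is the ratio of the trivial upper bound to $\Psi$.

For Gaussian NK landscapes with arbitrary neighborhoods, the algorithm need not know the neighborhoods. We obtain a necessary and sufficient condition, in terms of matchings, for a constant fraction of the optimum to be reachable with polynomially many evaluations. The main step is a duality theorem: either the bits can be fixed in an order that makes stagewise optimization effective, or a short description predicts many of the relevant table entries before they are read.

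## 1 Introduction

A *pseudo-Boolean* function assigns a real number to each string in $\{0,1\}^n$. Such functions are often built from subfunctions that read only part of the string. A *linkage structure* is a list of non-empty sets $N_1,\dots,N_m\subseteq[n]$, possibly with repetitions, and of weights $\sigma_1,\dots,\sigma_m>0$. Its *Gaussian landscape* is
$$f(x)=\sum_{i=1}^m\sigma_i\,g_i(x_{N_i}),$$
where $g_i$ is a *table* with $2^{|N_i|}$ *entries*, and all entries are independent standard normal variables. We write $\sigma^2=\sum_i\sigma_i^2$.

An algorithm evaluates $f$ at adaptively chosen strings and outputs a string $X$. It may be randomized, and its computation is not restricted. Let $V(q)$ be the supremum of $\mathrm E f(X)$ over algorithms that know the structure and use at most $q$ evaluations. Our concern is how $V(q)$ depends on the structure.

The main example comes from evolutionary biology. In Kauffman's NK model [Kau93], $m=n$, all weights are one, and each *neighborhood* $N_i$ has $k$ elements and contains $i$. The fitness per bit of local optima falls toward the mean as $k$ grows [Kau93, Wei91], an effect known as the *complexity catastrophe*. The global maximum, however, stays of order $n$. For adjacent neighborhoods with $k$ proportional to $n$, its limit was found by Chen and Tang [CT25]. The effect of the neighborhoods on adaptive walks and local optima is studied in [NK15, HSFK18]. These works do not decide for which neighborhoods a better search procedure could avoid the catastrophe.

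The same question underlies linkage learning in evolutionary computation, where the dependencies among bits are discovered in order to optimize. Following Heckendorn and Wright [HW04], Choi, Jung, and Kim [CJK08] found the $s$ non-zero Fourier coefficients of a sum of $k$-bit subfunctions with $\mathcal O(s\log n)$ evaluations for constant $k$. They asked for better algorithms for general $k$. Their bound was later improved [BM10, AZKK19], but an NK landscape has at least $2^k$ non-zero coefficients. Once $k$ is much larger than $\log n$, one has to optimize without learning the function. The worst-case time complexity of NK optimization is studied in [WTZ00]. The closest result on query complexity that we know is due to Addario-Berry and Maillard [AM20], who found the sharp algorithmic threshold for the nested sets $N_i=\{1,\dots,i\}$. For non-nested sets formed from a fixed number of large blocks, Bolthausen and Kistler [BK06] computed the free energy. We know of no earlier characterization of $V(q)$ for general structures.

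Our answer uses the following parameter. A *schedule* assigns an integer, its *stage*, to each bit. The *top set* $Z_i$ of table $i$ consists of the bits of $N_i$ whose stage is largest within $N_i$. For an integer $w\ge1$, table $i$ is *admissible* if $|Z_i|\le w$. An *allocation* consists of numbers $y_{iv}\ge0$, for admissible $i$ and $v\in Z_i$, with $\sum_i y_{iv}\le1$ for every bit $v$. Define
$$\Psi_w=\max\ \sum_i\sigma_i\sqrt{a_i},\qquad a_i=\sum_v y_{iv},$$
where the maximum is over schedules and allocations. Informally, the bits are fixed stage by stage. An admissible table has at most $2^w$ relevant entries when its last stage arrives, and each bit divides its one unit of freedom among the tables that it completes.

For example, take the sets $\{1,2,3\},\{2,3,4\},\{1,3,4\},\{3,4,5\}$ with unit weights, and give bit $v$ stage $v$. The top sets are $\{3\},\{4\},\{4\},\{5\}$. Dividing bit 4 equally shows that $\Psi_1\ge2+\sqrt2$.

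**Theorem 1** *There are absolute constants $c,C>0$ such that the following hold for every linkage structure and every integer $w\ge1$. Put $\rho=\sigma\sqrt n/\Psi_w$.*

(a) *An algorithm that knows the structure achieves $\mathrm Ef(X)\ge c\Psi_w$ with $\mathcal O(n^7m^24^w)$ evaluations.*

(b) *Every algorithm with at most $q\ge1$ evaluations has*
$$\mathrm Ef(X)\le C\,\Psi_w\sqrt{1+\frac{\log(qm)}{w}}\ \log^{5/2}(2\rho).$$
*This remains true if an evaluation returns the values of all $m$ subfunctions. It also holds for any independent entries satisfying $\mathrm Ee^{tg}\le e^{t^2/2}$ for all real $t$.*

Thus, if $q$ is at least a large constant times $n^{14}m^4$ and $w=\lfloor\frac14\log q\rfloor$, then
$$c\,\Psi_w\ \le\ V(q)\ \le\ C'\,\Psi_w\log^{5/2}(2\rho).\tag{1}$$
We always have $1\le\rho\le\sqrt n$, so the gap is at most polylogarithmic. It is a constant whenever $\Psi_w$ is comparable to the trivial bound $\mathrm E\max f=\mathcal O(\sigma\sqrt n)$.

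Because the gap depends only on $\rho$, we get an exact criterion for the catastrophe. Let $\nu_w$ be the largest number of admissible tables that can be matched to distinct bits of their top sets, over all schedules.

**Theorem 2** *Consider Gaussian NK landscapes with arbitrary neighborhoods. They satisfy $\mathrm E\max f=\Theta(n)$, and the following hold.*

(a) *An algorithm that is told only $n$, $k$, and $w$ achieves $\mathrm Ef(X)=\Omega(\Psi_w)$ with $n^{\mathcal O(1)}4^w$ evaluations.*

(b) *Take a sequence of such landscapes and $w=w(n)\ge\log n$. If $\nu_w=\Omega(n)$, then $2^{\mathcal O(w)}$ evaluations suffice for $\mathrm Ef(X)=\Omega(n)$. If $\nu_w=o(n)$, then every algorithm with $2^{\mathcal O(w)}$ evaluations has $\mathrm Ef(X)=o(n)$.*

The choice $w=\lceil\log n\rceil$ covers polynomial budgets. Section 5 applies the criterion to lattices, blocks, and expanders.

The main task is Theorem 1 (b). An arbitrary algorithm need not fix bits in stages: it may keep populations, recombine them, and backtrack. We use only the order in which it first sees the $m$ entries that make up $f(X)$. Given a linear order $\preceq$ on the tables, a set $U$ of bits, and a set $K$ of tables, say that $(U,K)$ *predicts* table $i$ if
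$$N_i\subseteq U\cup\bigcup_{j\in K,\ j\preceq i}N_j .$$
For a set $J$ of tables, put $\operatorname{var}(J)=\sum_{i\in J}\sigma_i^2$. We prove the following deterministic statement.

**Theorem 3** *Let $w\ge1$ be an integer, $\preceq$ a linear order on the tables, and $M$ a non-empty set of tables. Put $b=\Psi_w^2/\operatorname{var}(M)$ and $\Lambda=\log(2\rho)$. There is a pair $(U,K)$ with*
$$|U|=\mathcal O(\Lambda^2b),\qquad |K|=\mathcal O(\Lambda^3b/w)$$
*that predicts tables of $M$ of total variance at least $\operatorname{var}(M)/2$.*

Predicted entries behave like fresh random variables, up to a union bound over descriptions of $(U,K)$. Describing an adaptive object by a few time indices is a device from online learning [BPS09], and a related encoding is used for clique finding in [FGN+20]. Our contribution is to show that short descriptions exist whenever good schedules do not.

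Section 2 collects preliminaries. Section 3 proves Theorem 3 and Theorem 1 (b). Section 4 gives the algorithms and proves Theorem 1 (a) and Theorem 2. Section 5 discusses running time and examples, and Section 6 lists open questions.

## 2 Preliminaries

Throughout, $\log$ has base two, implied constants are absolute, and $N(J)=\bigcup_{i\in J}N_i$.

### 2.1 Schedules

**Lemma 4** (a) *If the tables of $J$ receive allocation only from a set $Y$ of bits, then $\sum_{i\in J}\sigma_i\sqrt{a_i}\le\sqrt{\operatorname{var}(J)|Y|}$.*

(b) *$\Psi_1$ is the maximum of $\sum_v\sqrt{\operatorname{var}(J_v)}$ over linear orders of the bits, where $J_v$ is the set of tables whose last bit is $v$.*

(c) *$\sigma\le\Psi_w\le\sigma\sqrt n$.*

**Proof:** Part (a) is the Cauchy–Schwarz inequality. When $Y=\{v\}$, equality is attained by taking $y_{iv}$ proportional to $\sigma_i^2$. Breaking ties in a schedule does not change top sets of size one, so (b) follows. In (c), the upper bound comes from (a). The lower bound comes from (b), since $\Psi_w\ge\Psi_1$ and the sets $J_v$ partition the tables. ■

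Large top sets can be thinned.

**Lemma 5** *Fix a schedule, a number $h\ge w$, and a set $L$ of tables with $h/2\le|Z_i|\le h$ for all $i\in L$. Suppose that $\operatorname{var}(\{i\in L:v\in Z_i\})\le D$ for every bit $v$. Then*
$$\Psi_w\ge\tfrac16\sqrt{w/D}\ \operatorname{var}(L).$$

**Proof:** Keep each bit in its stage independently with probability $w/(2h)$, and move all other bits to a new earliest stage. Let $\xi_i$ be the number of kept bits of $Z_i$. If $i\in L$ and $1\le\xi_i\le w$, these bits form the new top set of $i$, and we give the table $\sigma_i^2/D$ from each of them. This is an allocation, of value
$$\sum_{i\in L}\sigma_i^2\sqrt{\xi_i/D}\ \mathbf 1\{\xi_i\le w\}\ \ge\ \sum_{i\in L}\frac{\sigma_i^2}{\sqrt{wD}}\ \xi_i\mathbf 1\{\xi_i\le w\}.$$
The mean $\mu_i$ of $\xi_i$ lies in $[w/4,w/2]$. Given that one bit of $Z_i$ is kept, Markov's inequality shows that $w$ or more others are kept with probability at most $\mu_i/w$. Hence
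$$\mathrm E[\xi_i\mathbf 1\{\xi_i\le w\}]\ge\mu_i(1-\mu_i/w)\ge3w/16>w/6,$$
and some outcome has the required value. ■

### 2.2 The Fourier Transform

For $A\subseteq[n]$, let $\psi_A(x)=(-1)^{\sum_{v\in A}x_v}$, and write $f=\sum_A\widehat f(A)\psi_A$. The transform of each table is an orthogonal map up to scaling. Therefore the coefficients $\widehat f(A)$ of a Gaussian landscape are independent centered Gaussians with
$$\mathrm{Var}\,\widehat f(A)=\sum_{i:\,A\subseteq N_i}\sigma_i^2\,2^{-|N_i|}.\tag{2}$$

### 2.3 Two Probabilistic Tools

**Proposition 1** *Let $z_1,\dots,z_T$ be adapted to a filtration $(\mathcal F_t)$, with $\mathrm E[e^{\lambda z_t}\mid\mathcal F_{t-1}]\le e^{\lambda^2/2}$ for all $\lambda$. Consider $R$ sums $\sum_tc_tz_t$, in each of which $c_t$ is $\mathcal F_{t-1}$-measurable and $\sum_tc_t^2\le S$. Their maximum has expectation at most $\sqrt{2S\ln R}$.*

Indeed, each sum has moment generating function at most $e^{\lambda^2S/2}$. Jensen's inequality then bounds the expected maximum by $(\ln R)/\lambda+\lambda S/2$ for every $\lambda>0$.

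The second tool is Fernique's lower bound for stationary processes [Fer75]; see [LT91, Chapter 13].

**Proposition 2** *Let $P$ be a centered Gaussian process on a finite abelian group. Suppose that $d(z,z')=(\mathrm E(P(z)-P(z'))^2)^{1/2}$ is translation invariant. Let $\mathcal N(\varepsilon)$ be the least number of closed $d$-balls of radius $\varepsilon$ that cover the group. Then, for an absolute constant $c_0>0$,*
$$\mathrm E\max_zP(z)\ge c_0\int_0^\infty\sqrt{\ln\mathcal N(\varepsilon)}\,d\varepsilon .$$

## 3 Predicting Table Entries

In this section, $\Psi=\Psi_w$, $\Lambda=\log(2\rho)\ge1$, and $r=\lceil2\log\rho\rceil$. Note that $2^r\ge\rho^2$ and $r+1\le2\Lambda$.

### 3.1 Prediction Theorem

**Proof of Theorem 3:** Number the tables of $M$ as $1,\dots,|M|$ according to $\preceq$. Put
$$\alpha=\left(\frac{25\Lambda\Psi}{\operatorname{var}(M)}\right)^2,\qquad D=\frac w\alpha .$$
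Then $\alpha\operatorname{var}(M)=625\Lambda^2b$. Also $b\ge\Psi^2/\sigma^2=n/\rho^2$.

We remove bits from a set $F$, initially $[n]$. A table of $M$ is *open* as long as its set meets $F$. Round $p$, for $p=1,\dots,|M|$, has two steps.

1. Remove every $v\in F$ such that the tables $i\le p$ containing $v$ have total variance at least $D$. Call these bits *heavy*.
2. While some non-empty set $J$ of open tables has $|F\cap N(J)|<\alpha\operatorname{var}(J)$, remove $F\cap N(J)$ and add these bits to a set $U_1$.

A final round $|M|+1$ removes the remaining bits. Call table $i$ *late* if it is still open at the end of round $i$.

**Claim 6** *Some pair $(U,K)$ of the sizes stated in the theorem predicts every table of $M$ that is not late.*

**Proof:** A removal in step 2 closes every table of $J$, so the sets $J$ used are disjoint. Hence $|U_1|\le\alpha\operatorname{var}(M)=625\Lambda^2b$.

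Put each $i\in M$ in $K$ independently with probability $\min\{1,2\Lambda\sigma_i^2/D\}$. Then
$$\mathrm E|K|\le2\Lambda\operatorname{var}(M)/D=1250\Lambda^3b/w.$$
Put a heavy bit removed in round $p$ in a set $U_2$ if no table $j\le p$ of $K$ contains it. This has probability at most $e^{-2\Lambda}\le\rho^{-2}$, so $\mathrm E|U_2|\le b$. By Markov's inequality, some outcome has both $|K|$ and $|U_2|$ at most three times these bounds.

Let $U=U_1\cup U_2$. If $i$ is not late, each of its bits is removed by the end of round $i$. Such a bit lies in $U$ or in a table $j\le i$ of $K$. ■

It remains to bound the variance of the late tables. Consider the schedule in which the stage of a bit is the round of its removal, with top sets $Z_i$.

**Claim 7** (a) *Every set $J$ of late tables satisfies $|\bigcup_{i\in J}Z_i|\ge\alpha\operatorname{var}(J)$.*

(b) *For every bit $v$, the late tables with $v\in Z_i$ have total variance less than $D$.*

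**Proof:** A late table $i$ closes in some round $p>i$, and $Z_i$ equals $N_i\cap F$ at the end of round $p-1$. If all tables of $J$ close in the same round $p$, then (a) holds because step 2 of round $p-1$ has terminated. Top sets from different rounds are disjoint, so (a) follows in general by addition.

Suppose that $v$ is removed in round $p$. Every late table with $v\in Z_i$ has $i\le p-1$. If there is any such table, then $v$ survived step 1 of round $p-1$, which gives (b). ■

Let $L_0$ consist of the late tables with $|Z_i|\le w$. For $\ell\ge1$, let $L_\ell$ consist of the late tables with $2^{\ell-1}w<|Z_i|\le2^\ell w$.

By Claim 7 (a) and the max-flow min-cut theorem, there is an allocation with $a_i=\alpha\sigma_i^2$ for every $i\in L_0$. Thus $\Psi\ge\sqrt\alpha\operatorname{var}(L_0)$. For $\ell\ge1$, Claim 7 (b) and Lemma 5 give $\Psi\ge\frac16\sqrt\alpha\operatorname{var}(L_\ell)$. In both cases,
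$$\operatorname{var}(L_\ell)\le\frac{6\Psi}{\sqrt\alpha}=\frac{6\operatorname{var}(M)}{25\Lambda}.$$
The classes $L_0,\dots,L_r$ therefore have total variance at most $\frac{12}{25}\operatorname{var}(M)$.

Summing Claim 7 (b) over the bits gives $\sum_{i\text{ late}}\sigma_i^2|Z_i|\le nD$. The remaining classes consequently have total variance at most
$$\frac{nD}{2^rw}\le\frac{n}{\rho^2\alpha}\le\frac b\alpha\le\frac{\operatorname{var}(M)}{625}.$$
Since $\frac{12}{25}+\frac1{625}<\frac12$, the theorem follows from Claim 6. ■

### 3.2 Bound for All Algorithms

**Proof of Theorem 1 (b):** Condition on the coins of the algorithm, and let it evaluate its output $X$ at the end. At each evaluation, disclose one at a time all entries of that evaluation that have not been disclosed before. This determines all subfunction values and takes at most $T=(q+1)m$ steps in total.

Let $e_t$ be the location disclosed at step $t$, that is, a table together with an assignment to its bits. Let $z_t$ be the entry there. The location $e_t$ is determined by $z_1,\dots,z_{t-1}$ and differs from all earlier locations. Hence the $z_t$ satisfy the hypothesis of Proposition 1. Unused steps are given $z_t=0$ and are ignored below.

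*Dividing the tables into levels.* For a given outcome, order the tables by the times at which their entries for $X$ are disclosed. For $0\le\ell\le r$, put
$$S_\ell=2^{-\ell}\sigma^2,\qquad b_\ell=\Psi^2/S_\ell=2^\ell n/\rho^2 .$$
We choose pairs $(U_\ell,K_\ell)$ in turn. Let $M_\ell$ be the set of tables predicted by none of the pairs with index below $\ell$. We maintain $\operatorname{var}(M_\ell)\le S_\ell$, starting from $M_0=[m]$.

For $\ell<r$, take the empty pair if $\operatorname{var}(M_\ell)\le S_\ell/2$. Otherwise, apply Theorem 3 to $M_\ell$, for which $b\le2b_\ell$. For $\ell=r$, take $([n],\emptyset)$, which predicts every table, and note that $n\le b_r$. Thus, for an absolute constant $C_1$,
$$|U_\ell|\le C_1\Lambda^2b_\ell,\qquad|K_\ell|\le C_1\Lambda^3b_\ell/w,\tag{3}$$
and the sets $M_\ell\setminus M_{\ell+1}$, for $0\le\ell\le r$, partition the tables.

*Counting descriptions.* A *description of level $\ell$* is a triple $(U,u,\tau)$ with $U\subseteq[n]$, $u\in\{0,1\}^U$, and $\tau\subseteq[T]$, where $|U|$ and $|\tau|$ obey the two bounds in (3). The *true* description consists of $U_\ell$, the restriction of $X$ to $U_\ell$, and the disclosure times of the entries for $X$ in the tables of $K_\ell$.

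For real $x\ge0$, the number of pairs $(U,u)$ with $|U|\le x$ is
$$\sum_{j\le x}\binom nj2^j\le\rho^{2x}(1+2\rho^{-2})^n\le\exp(2x\ln\rho+2b_0).$$
There are at most $(T+1)^x$ sets $\tau$ with $|\tau|\le x$. Put $\kappa=1+\log(qm)/w$. The number of descriptions of level $\ell$ is then $\exp(\mathcal O(\kappa\Lambda^3b_\ell))$. Since the $b_\ell$ grow geometrically, the same estimate holds for the number of tuples $(\gamma_0,\dots,\gamma_\ell)$ of descriptions of levels $0,\dots,\ell$.

*Bounding each level.* Say that $(U,u,\tau)$ *selects* step $t$ if every bit value assigned by $e_t$ is also assigned by $u$ or by some $e_{t'}$ with $t'\in\tau$ and $t'\le t$. This is decided before $z_t$ is seen. The true description of level $\ell$ selects exactly the entries for $X$ in the tables predicted by $(U_\ell,K_\ell)$.

For a fixed tuple $(\gamma_0,\dots,\gamma_\ell)$, define coefficients $c_t$ in order of time. Let $c_t$ be the weight of the table of $e_t$ if $\gamma_\ell$ selects $t$, no earlier member of the tuple selects $t$, and this choice keeps $\sum_{t'\le t}c_{t'}^2\le S_\ell$. Otherwise, let $c_t=0$.

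For the true tuple, the last restriction never applies, because $\operatorname{var}(M_\ell)\le S_\ell$. Its sum $\sum_tc_tz_t$ is therefore the contribution of $M_\ell\setminus M_{\ell+1}$ to $f(X)$. This contribution is at most the maximum over all tuples. By Proposition 1, that maximum has expectation
$$\mathcal O\left(\sqrt{S_\ell\,\kappa\Lambda^3b_\ell}\right)=\mathcal O\left(\Psi\sqrt\kappa\,\Lambda^{3/2}\right).$$
Summing over the $r+1\le2\Lambda$ levels completes the proof. ■

## 4 Maximizing by Stages

### 4.1 Algorithm for a Known Structure

The algorithm is a block version of the method of conditional expectations. At each stage, it learns only a small family of Fourier coefficients.

Fix a schedule and an allocation attaining $\Psi_w$. Let $W_1,W_2,\dots$ be the non-empty stages in order, and write $W_{<t}=\bigcup_{t'<t}W_{t'}$. Let $J_t$ consist of the tables with $a_i>0$ and $Z_i\subseteq W_t$. Let $\mathcal A_t$ be the family of non-empty subsets of their top sets, so that $|\mathcal A_t|\le m2^w$.

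For $p\in\{0,1\}^{W_{<t}}$ and $A\in\mathcal A_t$, let $c_A(p)$ be the average of $f(x)\psi_A(x)$ over all strings $x$ extending $p$. Then
$$c_A(p)=\sum_{B\subseteq W_{<t}}\widehat f(A\cup B)\psi_B(p).\tag{4}$$
For $z\in\{0,1\}^{W_t}$, put $P_t(p,z)=\sum_{A\in\mathcal A_t}c_A(p)\psi_A(z)$.

```
STAGEWISE(β, s)
  p ← the empty assignment;
  for each stage t in order
    evaluate f at s independent uniform extensions of p;
    estimate every c_A(p), A ∈ 𝒜_t, by its sample average;
    let P̃(z) be P_t(p,z) with the estimated coefficients;
    choose z with probability proportional to exp(β P̃(z));
    extend p by z;
  return p;
```

Figure 1: The stagewise algorithm. Choosing $z$ at random makes the algorithm stable under estimation errors.

### 4.2 Algorithm Analysis

**Lemma 8** *For every fixed $t$ and $p$,*
$$\mathrm E\max_zP_t(p,z)\ge\frac{c_0}8\sum_{i\in J_t}\sigma_i\sqrt{a_i}.$$

**Proof:** For $i\in J_t$, we have $N_i\setminus Z_i\subseteq W_{<t}$. By (2) and (4), the $c_A(p)$ are independent centered Gaussians with
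$$\mathrm{Var}\,c_A(p)\ge\sum_{i\in J_t:\,A\subseteq Z_i}\sigma_i^22^{-|Z_i|}.$$
The distance $d$ of the process is therefore translation invariant. If $z$ is not zero on $Z_i$, then half of the sets $A\subseteq Z_i$ have $\psi_A(z)=-1$. Hence
$$d(z,0)^2\ge2\sum_{i\in J_t}\sigma_i^2\,\mathbf 1\{z_{Z_i}\ne0\}.$$

Number the tables of $J_t$ so that $\theta_i=a_i/\sigma_i^2$ is non-increasing, and put $Q_j=\sum_{i\le j}\sigma_i^2$. Fix $j$, and let $\omega_v=\sum_{i\le j}y_{iv}/\theta_i$. Then $\omega_v\le1/\theta_j$ and $\sum_v\omega_v=Q_j$. Since $\mathbf 1\{z_{Z_i}\ne0\}\ge\sum_vy_{iv}z_v/a_i$, we have $d(z,0)^2\ge2\sum_v\omega_vz_v$.

For uniform $z$, Hoeffding's inequality gives
$$\Pr\left[d(z,0)^2\le\frac{Q_j}2\right]\le\Pr\left[\sum_v\omega_vz_v\le\frac{Q_j}4\right]\le\exp\left(-\frac{Q_j^2}{8\sum_v\omega_v^2}\right)\le e^{-\theta_jQ_j/8}.$$
All balls of a given radius have the same size. Thus $\ln\mathcal N(\varepsilon)\ge\theta_jQ_j/8$ for $\varepsilon\le\sqrt{Q_j/2}$. The integral in Proposition 2 is consequently at least
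$$\frac14\sum_j\sqrt{\theta_jQ_j}\left(\sqrt{Q_j}-\sqrt{Q_{j-1}}\right)\ge\frac18\sum_j\sqrt{\theta_j}\,\sigma_j^2=\frac18\sum_j\sigma_j\sqrt{a_j}.\qquad■$$

**Proof of Theorem 1 (a):** First consider the ideal algorithm that uses the exact values $c_A(p)$, and let $X^*$ be its output. By (4), different stages use disjoint families of Fourier coefficients. The assignment reached before stage $t$ is therefore independent of the coefficients used at that stage. Coefficients that are never used are independent of $X^*$ and contribute zero in expectation.

The exponential choice gives an expected value of $P_t$ within $|W_t|(\ln2)/\beta$ of its maximum. By Lemma 8,
$$\mathrm Ef(X^*)\ge\frac{c_0}8\Psi_w-\frac n\beta .$$
Take $\beta=32n/(c_0\sigma)$. Since $\sigma\le\Psi_w$, the subtracted term is at most $c_0\Psi_w/32$.

Now fix $f$ and $p$. Each sample average has variance at most $\|f\|_\infty^2/s$. Hence $\Delta=\max_z|\widetilde P(z)-P_t(p,z)|$ has expectation at most $m2^w\|f\|_\infty/\sqrt s$. The actual probability of each $z$ is at least $e^{-2\beta\Delta}$ times its ideal probability, so the two laws are within total variation distance $2\beta\Delta$.

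Couple the two algorithms stage by stage. Given $f$, their outputs differ with probability at most $2n\beta m2^w\|f\|_\infty/\sqrt s$. As $\mathrm E\|f\|_\infty^2=\mathcal O(n\sigma^2)$,
$$\mathrm E|f(X)-f(X^*)|\le\frac{4n\beta m2^w\,\mathrm E\|f\|_\infty^2}{\sqrt s}=\mathcal O\left(\frac{n^3m2^w\sigma}{\sqrt s}\right).$$
A suitable $s=\mathcal O(n^6m^24^w)$ makes this at most $c_0\Psi_w/32$. The algorithm uses at most $ns$ evaluations and achieves $c_0\Psi_w/16$. ■

### 4.3 NK Landscapes with Unknown Neighborhoods

The linkage tests of [HW04, CJK08] use $2^j$ evaluations to detect a dependency of order $j$. For large $k$, we use the autocorrelation of $f$ instead. It simulates the edge-counting queries studied in [BM10, EKPR26].

**Lemma 9** *Suppose that $2^k\ge n^7$. The multiset of neighborhoods of a Gaussian NK landscape can be found with $\mathcal O(n^9)$ evaluations, with probability $1-\mathcal O(n^{-3})$.*

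**Proof:** For $Y\subseteq[n]$, let $h(Y)$ count the neighborhoods contained in $Y$. The multiset can be found from $n^2$ values of $h$ as follows. Start with $Y=[n]$ and consider the bits in turn. Delete a bit if the remaining set still contains a neighborhood not yet found, which we can tell by subtracting the known neighborhoods from $h$. The final $Y$ is a new member of the multiset. Repeat this $n$ times.

Let $R(Y)$ be the average of $f(x)f(x\oplus1_{[n]\setminus Y})$ over all $x$, where $1_B$ is the indicator string of $B$. Then
$$\mathrm ER(Y)=h(Y),\qquad R(Y)=\sum_A\widehat f(A)^2\,\psi_A(1_{[n]\setminus Y}).$$
The variances in (2) sum to $n$, and each is at most $n2^{-k}$. Hence $\mathrm{Var}\,R(Y)\le2n^22^{-k}\le2n^{-5}$.

Estimate $R(Y)$ from $n^7$ random strings. The mean squared sampling error is at most $3n^{-5}$, since $\mathrm Ef(x)^4=3n^2$. By Chebyshev's inequality, rounding gives $h(Y)$ except with probability $\mathcal O(n^{-5})$. The $n^2$ sets queried in an error-free run depend only on the neighborhoods, so a union bound finishes the proof. ■

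**Proof of Theorem 2:** Here $\sigma^2=n$. A single stage with $y_{ii}=1$ shows that $\Psi_k=n$, so Theorem 1 (a) gives $\mathrm E\max f=\Omega(n)$. The usual bound for $2^n$ Gaussians of variance $n$ gives $\mathrm E\max f\le n\sqrt{2\ln2}$.

(a) Bounded $n$ is handled by exhaustive search. If $2^k\ge n^7$, apply Lemma 9 and then the algorithm of Section 4.1. By the Cauchy–Schwarz inequality, a wrong reconstruction costs $\mathcal O(n\cdot n^{-3/2})$ in expectation. This is negligible compared with $\Psi_w\ge\sqrt n$.

If $2^k<n^7$, use the levelwise search of [HW04]. Up to sign, $\sum_{B\subseteq A}(-1)^{|B|}f(1_B)$ is the coefficient of the monomial $\prod_{v\in A}x_v$ in $f$. Almost surely, it is non-zero exactly when $A$ lies in a neighborhood. There are at most $n2^k$ such sets. Growing them one bit at a time finds all of $f$ with $\mathcal O(n^24^k)=n^{\mathcal O(1)}$ evaluations. We then output a maximizer.

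(b) We claim that
$$\nu_w\le\Psi_w\le2\sqrt{n\nu_w}.$$
The first inequality holds because a matching is an allocation. For the second, fix a schedule and join each admissible table to the bits of its top set. By König's theorem, this graph has a vertex cover of size at most $\nu_w$. By Lemma 4 (a), the tables in the cover contribute at most $\sqrt{\nu_wn}$. The other tables receive only from bits in the cover, so they also contribute at most $\sqrt{n\nu_w}$.

If $\nu_w=\Omega(n)$, apply (a). If $\nu_w=o(n)$, then $\rho=n/\Psi_w\to\infty$, and Theorem 1 (b) gives $\mathrm Ef(X)=\mathcal O(n\rho^{-1}\log^{5/2}(2\rho))=o(n)$. ■

## 5 Remarks on Query and Time Complexity

Finding the best schedule and sampling from a large stage may both take exponential time. If a linear order of the bits is given, however, the algorithm with $w=1$ runs in polynomial time. Theorem 1 (b) with $w=1$ gives
$$V(q)=\mathcal O\left(\Psi_1\sqrt{\log(2qm)}\ \log^{5/2}(2n)\right).$$
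Thus, when $m$ and $q$ are polynomial in $n$, fixing one bit at a time in the best order is within a polylogarithmic factor of every search procedure. In the range of (1), the theorem also shows that raising the budget from $q$ to $q^j$ gains at most a factor $\mathcal O(\sqrt j\log^{5/2}(2\rho))$.

We now evaluate the parameter for three families of NK landscapes.

*Lattices.* Index the bits by $\mathbb Z_L^d$, and let $N_i=i+S$ with $0\in S\subseteq\{0,\dots,h\}^d$ and $h<L$. Order the bits lexicographically. At least $(L-h)^d$ neighborhoods do not wrap around, and these have distinct last bits. Hence $\nu_1\ge(1-h/L)^dn$. If $dh\le L/2$, polynomially many evaluations reach a constant fraction of the optimum, however large $k$ is.

*Blocks.* Partition the bits into blocks of size $k$, and let $N_i$ be the block of $i$. All tables of a block have the same top set, so Lemma 4 (a) gives $\Psi_w\le n\sqrt{w/k}$. For $k/\log n\to\infty$, every algorithm with $2^{o(k)}$ evaluations reaches only $o(n)$. These separable landscapes are thus harder than the overlapping lattice landscapes.

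*Expanders.* Among regular structures, good expanders have nearly the smallest possible parameter.

**Lemma 10** *Suppose that every bit of an NK landscape lies in exactly $k$ neighborhoods. Suppose also that the second singular value of the incidence matrix is at most $\gamma k$, where $0<\gamma\le1$. For $w\le k$,*
$$\frac n6\sqrt{\frac wk}\ \le\ \Psi_w\ =\ \mathcal O\left(n\sqrt{\frac wk}+n\gamma\log\frac2\gamma\right).$$

**Proof:** The lower bound is Lemma 5 for a single stage, with $h=D=k$.

For a set $Y$ of bits, the spectral assumption gives $\sum_i(|N_i\cap Y|-k|Y|/n)^2\le\gamma^2k^2|Y|$. If $|Y|\ge2wn/k$, at most $4\gamma^2n^2/|Y|$ tables therefore have $|N_i\cap Y|\le w$.

Fix a schedule, let $Y_t$ be the set of bits with stage at least $t$, and put $s_0=\max\{2wn/k,\gamma^2n\}$. By Lemma 4 (a), the stages with $|Y_t|<s_0$ contribute at most $\sqrt{ns_0}$. Group the other stages by the condition $2^js_0\le|Y_t|<2^{j+1}s_0$. Group $j$ has fewer than $2^{j+1}s_0$ bits. If $t$ is its latest stage, each admissible table with top set in the group has at most $w$ bits in $Y_t$. There are at most $4\gamma^2n^2/(2^js_0)$ such tables, so the group contributes at most $\sqrt8\gamma n$. There are $\mathcal O(\log(2/\gamma))$ groups. ■

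For example, the lines of a projective plane, matched to incident points, give neighborhoods with $\gamma\le k^{-1/2}$. For $q\le2^k$ in the range of (1), the best reachable value is then $n\sqrt{(\log q)/k}$, up to powers of $\log k$.

## 6 Conclusion

For Gaussian landscapes and budgets above a fixed polynomial, one parameter of the linkage structure determines the best reachable expected value up to a factor $\mathcal O(\log^{5/2}(2\rho))$. For Gaussian NK landscapes, this decides exactly when every algorithm with a polynomial budget suffers the complexity catastrophe.

We do not know whether the logarithmic factor is needed, or how much of $\Psi_w$ can be reached in polynomial time. Our impossibility result covers centered uniform entries, but the analysis of the algorithm uses Gaussian entries. It would also be interesting to obtain matching bounds for budgets close to $n$, where the question is non-trivial even for constant $k$.
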